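\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Optimal certified estimates and quasi-optimal reduced spaces for vector-valued variables of interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a vector-valued linear functional of the solution of a well-posed parameter-dependent linear equation in Hilbert spaces. Given a primal space, a dual space and a norm bound for the inverse operator, we define an estimate through one symmetric reduced system, with no discrete inf-sup condition. Its computable error bound is the smallest that can be guaranteed from the norm bound and the action of the operator and its adjoint on the two spaces. Combined with the saddle point estimate of Zahm, Billaud-Friess and Nouy, it replaces the stability factor in their error bound by the minimum of that factor and a constant independent of the spaces. For uniformly well-posed families, we then give a greedy algorithm with an exchange step. It constructs two spaces of dimension at most $2k$ whose error bound is within a constant of the smallest uniform product of primal and dual approximation errors achievable by parameter-independent spaces of total dimension $k$. The constant depends only on the operator bounds and the accuracy of the greedy search. Without the exchange step, algebraic rates are preserved, but a dimension of order $k^2$ may be necessary to come within any constant of this benchmark.
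\end{abstract}

\section{Introduction}

We consider a family of linear equations and an associated variable of interest,
\begin{equation}\label{eq:problem}
A(\xi)u(\xi)=b(\xi),\qquad s(\xi)=L(\xi)u(\xi),
\end{equation}
where $\xi$ ranges over a parameter set $\Xi$ and $s(\xi)$ belongs to a Hilbert space $Z$ of any dimension. When $s$ is needed for many parameter values, reduced basis methods replace \eqref{eq:problem} by a small system posed on precomputed spaces. An approximation of the dual variable $Q(\xi)=A(\xi)^{-*}L(\xi)^*$ then makes the error on $s$ a product of a primal and a dual error \cite{PG}.

Zahm, Billaud-Friess and Nouy \cite{ZBN} developed this approach for vector-valued $s$. Extending a saddle point method of \cite{DPW14}, they compute an estimate $\widetilde s$ from a primal space $V_r$ and an auxiliary space $T_p$. Their main bound \cite[Proposition 2.14]{ZBN} is
\begin{equation}\label{eq:ZBN}
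\|s-\widetilde s\|\le \frac{\delta^L_{T_p}}{\sqrt{1-\delta_{V_r,T_p}^2}}\,\dist(u,V_r),
\end{equation}
where
\[
\delta^L_{T_p}=\sup_{\|z\|=1}\dist(L^*z,A^*T_p),\qquad
\delta_{V_r,T_p}=\sup_{v\in V_r,\ \|v\|=1}\dist(v,A^*T_p).
\]
It requires the discrete inf-sup condition $\delta_{V_r,T_p}<1$. They also propose error estimates and greedy algorithms, whose convergence is studied numerically. Two questions remain: what is the best bound for given spaces, and how small can it be made with spaces that one can compute?

Concerning the first question, the saddle point reconstruction of $u$ coincides with the method of \cite{MPPY} applied to the measurements $\langle u,A^*y\rangle$, $y\in T_p$. The stability factor of that method is optimal for recovering $u$ from these measurements alone \cite{B17}. Minimal residual methods avoid the inf-sup condition by using the vectors $Av$, $v\in V_r$ (see \cite{BN,Zhang} and their references), and randomized dual problems give error bounds that hold with high probability \cite{SZP}. We look for the best deterministic bound that uses both $A$ on $V_r$ and $A^*$ on $T_p$.

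Concerning the second question, greedy algorithms for a single set inherit the algebraic or exponential decay of its Kolmogorov widths $d_k$ \cite{B11,DPW13}. Two separate greedy algorithms therefore give a bound governed by the product of the primal and dual widths. For a single set, Neumayer and Ullrich \cite{NU} recently proved the existence of $2k$ snapshots with error at most $2d_k$, up to an arbitrarily small loss. For adaptive finite elements, instance optimality with respect to a product of errors is proved in \cite{IP}. We are not aware of such a result for goal-oriented reduced bases.

\medskip
Our first result concerns fixed spaces. Assume that $\|A\|\le\beta$ and that a bound $\|A^{-1}-P\|\le\eta$ is known, for instance with $P=0$ and $\eta=1/\alpha$, where $\alpha$ is the inf-sup constant of $A$. For arbitrary finite-dimensional $V_r$ and $T_p$, we construct an estimate $\widehat s$ and a computable number $\Delta$ such that
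\begin{equation}\label{eq:intro1}
\|s-\widehat s\|\le\Delta\le\eta\beta\,\delta^L_{T_p}\dist(u,V_r).
\end{equation}
No estimate based on the same information admits a smaller guaranteed bound than $\Delta$ (Theorem \ref{th:optimal}). The factor $\eta\beta$ is not always smaller than the one in \eqref{eq:ZBN}, but a combination of $\widehat s$ and $\widetilde s$ satisfies \eqref{eq:ZBN} with the factor $\min\{(1-\delta_{V_r,T_p}^2)^{-1/2},2\eta\beta\}$ (Corollary \ref{cor:clip}). The optimality proof adapts the norm-preserving extensions of Parrott \cite{Parrott} and of Davis, Kahan and Weinberger \cite{DKW}, who already applied them to optimal error bounds.

Our second result concerns the choice of the spaces, when $\beta$ and $\eta$ are uniform in $\xi$. The benchmark is the \emph{joint width}
\begin{equation}\label{eq:omega}
\omega_k=\inf_{\dim F+\dim F'\le k}\ \sup_{\xi\in\Xi,\ \|z\|=1}\dist(u(\xi),F)\,\dist(Q(\xi)z,F'),
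\end{equation}
and we assume $\omega_0<\infty$. For parameter-independent spaces with $r+p\le k$, the supremum over $\Xi$ of the right-hand side of \eqref{eq:ZBN} is at least $\alpha\omega_k$, even if the stability factor is deleted. We give an algorithm that returns two spaces of dimension at most $2k$ with
\begin{equation}\label{eq:intro2}
\sup_{\xi\in\Xi}\|s(\xi)-\widehat s(\xi)\|\le 4\gamma^{-1}\eta\beta^2\,\omega_k,
\end{equation}
provided that each greedy search reaches a fraction $\gamma$ of the supremum (Theorem \ref{th:greedy}). For $\omega_k>0$ it needs $O(k+k\log(\omega_0/\omega_k))$ exact primal and dual solves, independently of $\dim Z$. No decay assumption is made on $\omega_k$. The joint width can decay exponentially while the product of the two Kolmogorov widths decays only algebraically.

\medskip
Section \ref{sec:fixed} treats fixed spaces and Section \ref{sec:spaces} treats their construction. Section \ref{sec:examples} gives examples that separate our results from the saddle point method, from separate greedy algorithms, and from the greedy algorithm without exchange.

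\section{Optimal projection for the estimation of a variable of interest}\label{sec:fixed}

Let $V$, $W$ and $Z$ be real Hilbert spaces, each identified with its dual. The orthogonal projection onto a closed subspace $F$ is denoted by $\Pi_F$. Let $A:V\to W$ be an isomorphism with
\begin{equation}\label{eq:alphabeta}
\alpha\|v\|\le\|Av\|\le\beta\|v\|\qquad\forall v\in V,
\end{equation}
and let $b\in W$, $L\in\mathcal L(V,Z)$, $u=A^{-1}b$, $s=Lu$ and $Q=A^{-*}L^*$. We suppose that $P\in\mathcal L(W,V)$ and $\eta>0$ are given such that
\begin{equation}\label{eq:prior}
\|A^{-1}-P\|\le\eta .
\end{equation}
The choice $P=0$, $\eta=1/\alpha$ is always possible. If $V=W$ and $\langle Av,v\rangle\ge\alpha\|v\|^2$, expanding the square shows that $\|v-Av/(2\alpha)\|\le\|Av\|/(2\alpha)$, so that one can take $P=I/(2\alpha)$ and $\eta=1/(2\alpha)$. A good preconditioner $P$ gives a small $\eta$.

Throughout this section, $V_r\subset V$ and $T_p\subset W$ are arbitrary subspaces of finite dimensions $r$ and $p$. We write $U=A^*T_p$ and $B=I-PA$.

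\subsection{Projection based on a minimization problem}

Since $B=(A^{-1}-P)A$, the symmetric form
\[
\nu(v,v')=\eta^2\langle Av,Av'\rangle-\langle Bv,Bv'\rangle
\]
is positive semidefinite by \eqref{eq:prior}. The same is then true of the form on $V\times W$ defined by
\begin{align}
a\big((v,y),(v',y')\big)&=\langle Bv+A^*y,Bv'+A^*y'\rangle+\nu(v,v')\label{eq:a1}\\
&=\eta^2\langle Av,Av'\rangle+\langle Bv,A^*y'\rangle+\langle A^*y,Bv'\rangle+\langle A^*y,A^*y'\rangle .\label{eq:a2}
\end{align}
We denote its seminorm by $|\cdot|_a$. Every element of $V\times W$ has an $a$-orthogonal projection onto $V_r\times T_p$. Indeed, the normal equations are solvable because a vector of zero seminorm is $a$-orthogonal to every vector. The projection is unique up to a vector of zero seminorm.

Let $(\widehat v,\widehat y)$ be a projection of $(u,0)$. Since $Bu=u-Pb$, it is characterized by
\begin{subequations}\label{eq:system}
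\begin{align}
\langle A^*\widehat y,A^*y\rangle+\langle B\widehat v,A^*y\rangle&=\langle b,y\rangle-\langle Pb,A^*y\rangle&&\forall y\in T_p,\label{eq:sys1}\\
\langle A^*\widehat y,Bv\rangle&=\eta^2\langle b-A\widehat v,Av\rangle&&\forall v\in V_r.\label{eq:sys2}
\end{align}
\end{subequations}
For $P=0$, replacing the right-hand side of \eqref{eq:sys2} by zero gives the saddle point system of \cite{ZBN}. We define
\begin{equation}\label{eq:shat}
\widehat u=Pb+B\widehat v+A^*\widehat y,\qquad \widehat s=L\widehat u .
\end{equation}
By \eqref{eq:a1}, a vector $(v,y)$ of zero seminorm satisfies $Bv+A^*y=0$, so $\widehat u$ is uniquely defined. Finally, for $z\in Z$, we set
\begin{equation}\label{eq:rho}
\rho=\min_{x\in V_r\times T_p}|(u,0)-x|_a,\qquad
\rho^L(z)=\min_{x\in V_r\times T_p}|(0,Qz)-x|_a,\qquad
\Delta=\rho\sup_{\|z\|=1}\rho^L(z).
\end{equation}

These quantities are computable without $u$ or $Q$. In a basis $(v_i,y_i)_{i=1}^{r+p}$ of $V_r\times T_p$, let $G$ be the matrix of $a$, and define $c\in\mathbb R^{r+p}$ and $H:\mathbb R^{r+p}\to Z$ by
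\[
c_i=\eta^2\langle b,Av_i\rangle+\langle b,y_i\rangle-\langle Pb,A^*y_i\rangle,\qquad He_i=L(Bv_i+A^*y_i).
\]
We have $|(u,0)|_a=\eta\|b\|$, $|(0,Qz)|_a=\|L^*z\|$ and $a((0,Qz),(v_i,y_i))=\langle z,He_i\rangle$. With $G^+$ the pseudo-inverse of $G$, it follows that
\begin{equation}\label{eq:matrix}
\widehat s=LPb+HG^+c,\quad \rho^2=\eta^2\|b\|^2-c^TG^+c,\quad \rho^L(z)^2=\langle (LL^*-HG^+H^*)z,z\rangle .
\end{equation}
In particular, they depend on $A$ only through the restrictions of $A$ to $V_r$ and of $A^*$ to $T_p$.

\begin{proposition}\label{prop:bound}
Under assumptions \eqref{eq:alphabeta} and \eqref{eq:prior}, for all $z\in Z$,
\begin{equation}\label{eq:dir}
|\langle s-\widehat s,z\rangle|\le\rho\,\rho^L(z),\qquad \rho\le\eta\dist(b,AV_r),\qquad \rho^L(z)\le\dist(L^*z,U).
\end{equation}
Consequently \eqref{eq:intro1} holds. If moreover $\|A^{-1}-P\|\le\theta\eta$ with $0\le\theta<1$, then
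\begin{equation}\label{eq:lower}
\rho\,\rho^L(z)\ge(1-\theta^2)\,\eta\dist(b,AV_r)\dist(L^*z,U).
\end{equation}
\end{proposition}

\begin{proof}
Let $e=(u-\widehat v,-\widehat y)$, so that $|e|_a=\rho$. Since $u=Pb+Bu$, we have $u-\widehat u=B(u-\widehat v)-A^*\widehat y$. By \eqref{eq:a1} and the orthogonality of $e$ to $V_r\times T_p$,
\[
\langle s-\widehat s,z\rangle=\langle u-\widehat u,A^*Qz\rangle=a\big(e,(0,Qz)\big)=a\big(e,(0,Qz)-x\big)
\]
for all $x\in V_r\times T_p$. The Cauchy--Schwarz inequality gives the first bound in \eqref{eq:dir}. The other two follow from \eqref{eq:a2} by restricting the minima in \eqref{eq:rho} to $x=(v,0)$ and to $x=(0,y)$, respectively. As $\dist(b,AV_r)\le\beta\dist(u,V_r)$, we obtain \eqref{eq:intro1}.

Under the additional assumption, $\|Bv\|\le\theta\eta\|Av\|$, and \eqref{eq:a2} yields
\[
|(v,y)|_a^2\ge\eta^2\|Av\|^2-2\theta\eta\|Av\|\|A^*y\|+\|A^*y\|^2\ge(1-\theta^2)\max\{\eta^2\|Av\|^2,\|A^*y\|^2\}.
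\]
Using the first term of the maximum for $\rho$ and the second for $\rho^L(z)$ proves \eqref{eq:lower}.
\end{proof}

The ball of center $\widehat s$ and radius $\Delta$ contains $s$. It can therefore be used to correct the saddle point estimate.

\begin{corollary}\label{cor:clip}
Assume \eqref{eq:alphabeta} and \eqref{eq:prior}. If $\delta_{V_r,T_p}<1$, let $s^\dagger$ be the point of this closed ball nearest to $\widetilde s$. Then $\|s-s^\dagger\|\le\min\{\|s-\widetilde s\|,2\Delta\}$, and
\[
\|s-s^\dagger\|\le\min\Big\{\frac1{\sqrt{1-\delta_{V_r,T_p}^2}},\,2\eta\beta\Big\}\,\delta^L_{T_p}\dist(u,V_r).
\]
If $\delta_{V_r,T_p}=1$, the last bound holds with $s^\dagger=\widehat s$, the first term of the minimum being read as $+\infty$.
\end{corollary}

\begin{proof}
The projection onto a closed convex set does not increase the distance to points of that set, and the ball has diameter $2\Delta$. We conclude with \eqref{eq:ZBN} and \eqref{eq:intro1}.
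\end{proof}

\begin{remark}[Comparison with residual estimates]
For $P=0$ and $\eta=1/\alpha$, \eqref{eq:dir} gives $\Delta\le\alpha^{-1}\delta^L_{T_p}\dist(b,AV_r)$. Thus $\Delta$ never exceeds the primal-dual error estimate of \cite[Section 3.2]{ZBN} with dual space $T_p$. The general saddle point error estimate of that section evaluates the residual at a point of $V_r+A^*T_p$, and it dominates $\Delta$ computed with this primal space. In the coercive case, the choice $P=I/(2\alpha)$ gains a factor $2$ in these comparisons, as in classical two-sided bounds for scalar outputs \cite{PO}.
\end{remark}

\begin{remark}[Online cost]
System \eqref{eq:system} has the same size $r+p$ as the saddle point system. If $P$ is zero or a multiple of the identity, and $A$, $b$, $L$ have affine parameter dependence, then $G$, $c$ and $H$ have the usual offline/online decomposition.
\end{remark}

\subsection{Optimality of the estimate}

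Let $\mathcal A$ be the set of isomorphisms $A':V\to W$ such that
\begin{equation}\label{eq:class}
A'=A\ \text{ on }V_r,\qquad (A')^*=A^*\ \text{ on }T_p,\qquad \|(A')^{-1}-P\|\le\eta .
\end{equation}
A method that knows $b$, $L$, the bound \eqref{eq:prior} and these two restrictions cannot distinguish $A$ from the other elements of $\mathcal A$. We write $s(A')=L(A')^{-1}b$.

\begin{theorem}\label{th:optimal}
Under assumptions \eqref{eq:alphabeta} and \eqref{eq:prior}, for all $z\in Z$,
\begin{equation}\label{eq:support}
\sup_{A'\in\mathcal A}\langle s(A')-\widehat s,z\rangle=\rho\,\rho^L(z).
\end{equation}
Consequently,
\[
\min_{\sigma\in Z}\ \sup_{A'\in\mathcal A}\|s(A')-\sigma\|=\Delta,
\]
and the minimum is attained at $\sigma=\widehat s$.
\end{theorem}

The proof relies on the following version of Parrott's extension theorem \cite{Parrott,DKW}. We include the argument because we need the extension to be invertible.

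\begin{lemma}\label{lem:ext}
Let $u'\in V$ be such that $u'-u\perp U$ and
\begin{equation}\label{eq:feasible}
\|u'-Pb-Bv\|\le\eta\|b-Av\|\qquad\forall v\in V_r .
\end{equation}
Then $u'$ belongs to the closure of $\{(A')^{-1}b:A'\in\mathcal A\}$.
\end{lemma}

\begin{proof}
If $u\in V_r$, taking $v=u$ in \eqref{eq:feasible} gives $u'=u$. Otherwise $b\notin AV_r$. Let $Y=A^{-1}-P$ and $E=AV_r\oplus\mathbb Rb$, and define $Y_1:E\to V$ by
\[
Y_1(\lambda b-Av)=\lambda(u'-Pb)-Bv .
\]
Then $Y_1=Y$ on $AV_r$ and $Y_1b-Yb=u'-u$, so that $\Pi_UY_1=\Pi_UY$ on $E$. Moreover $\|Y_1f\|\le\eta\|f\|$ for $f\in E$, by \eqref{eq:feasible} and homogeneity if $\lambda\ne0$, and by \eqref{eq:prior} if $\lambda=0$.

The formula $|f|^2=\eta^2\|f\|^2-\|\Pi_UYf\|^2$ defines a continuous positive semidefinite form on $W$. There is a bounded projection $J$ of $W$ onto $E$ such that $|f|^2=|Jf|^2+|f-Jf|^2$. To construct it, write $E=E_0\oplus E_+$, where $E_0$ is the set of vectors of $E$ of zero seminorm. Let $J_+$ be the projection onto $E_+$ that is orthogonal for this form, and take $J=J_++\Pi_{E_0}(I-J_+)$. Now let $F=U+Y_1E$ and
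\[
Y'=\Pi_UY+(I-\Pi_U)Y_1J+(I-\Pi_F)Y(I-J).
\]
The three terms take values in the mutually orthogonal spaces $U$, $F\cap U^\perp$ and $F^\perp$. We have $\|(I-\Pi_U)Y_1f\|\le|f|$ for $f\in E$, and $\|(I-\Pi_F)Yf\|\le\|(I-\Pi_U)Yf\|\le|f|$ for $f\in W$. Hence
\[
\|Y'f\|^2\le\|\Pi_UYf\|^2+|Jf|^2+|f-Jf|^2=\eta^2\|f\|^2 .
\]
Since $Y'=Y_1$ on $E$, the operator $K=Y'-Y$ vanishes on $AV_r$ and satisfies $Kb=u'-u$. It also satisfies $\Pi_UK=0$, and it has finite rank because $\Pi_U$, $\Pi_F$ and $J$ do.

For $t\in[0,1]$, let $X_t=A^{-1}+tK=A^{-1}(I+tAK)$. By convexity, $\|X_t-P\|\le\eta$. As $AK$ has finite rank, $X_t$ is an isomorphism for all but finitely many $t$. We have $X_tAv=v$ for $v\in V_r$ and $X_t^*A^*y=y$ for $y\in T_p$. Therefore $X_t^{-1}\in\mathcal A$ for these values of $t$, and $X_tb=u+t(u'-u)$ tends to $u'$ as $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
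By \eqref{eq:matrix}, all operators in $\mathcal A$ give the same $\widehat s$, $\rho$ and $\rho^L$. Proposition \ref{prop:bound} applied to each of them shows that $|\langle s(A')-\widehat s,z\rangle|\le\rho\,\rho^L(z)$. It remains to prove the lower bound in \eqref{eq:support}, and we may assume $\rho^L(z)>0$.

Let $(v_z,y_z)$ be a projection of $(0,Qz)$ and let $g=L^*z-Bv_z-A^*y_z$. By \eqref{eq:a1}, the orthogonality relations read
\begin{equation}\label{eq:g}
g\perp U,\qquad \langle g,Bv\rangle=\nu(v_z,v)\quad\forall v\in V_r,
\end{equation}
and they imply
\begin{equation}\label{eq:g2}
\rho^L(z)^2=\|g\|^2+\nu(v_z,v_z)=\langle g,L^*z\rangle .
\end{equation}
On the primal side, let $\widehat f=b-A\widehat v$. Equation \eqref{eq:sys1} states that $u-\widehat u\perp U$. In particular $\langle B(u-\widehat v),A^*\widehat y\rangle=\|A^*\widehat y\|^2$, and \eqref{eq:a2} gives
\begin{equation}\label{eq:rho2}
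\rho^2=\eta^2\|\widehat f\|^2-\|A^*\widehat y\|^2 .
\end{equation}

Set $\lambda=\rho/\rho^L(z)$ and $u'=\widehat u+\lambda g$. Then $u'-u\perp U$. We check \eqref{eq:feasible} at the point $\widehat v-v$, for $v\in V_r$. Using \eqref{eq:sys2}, \eqref{eq:g} and \eqref{eq:rho2}, and then \eqref{eq:g2}, we find
\begin{align*}
\eta^2\|\widehat f+Av\|^2-\|A^*\widehat y+\lambda g+Bv\|^2
&=\rho^2+\nu(v,v)-2\lambda\nu(v_z,v)-\lambda^2\|g\|^2\\
&=\nu(v-\lambda v_z,v-\lambda v_z)\ge0 .
\end{align*}
Thus Lemma \ref{lem:ext} applies to $u'$. Since $\langle Lu'-\widehat s,z\rangle=\rho\,\rho^L(z)$ by \eqref{eq:g2}, this proves \eqref{eq:support}.

Finally, let $\sigma\in Z$ and $\|z\|=1$. Applying \eqref{eq:support} to $z$ and to $-z$ gives
\[
\sup_{A'\in\mathcal A}\|s(A')-\sigma\|\ge\rho\,\rho^L(z)+|\langle\widehat s-\sigma,z\rangle| .
\]
The left-hand side is therefore at least $\Delta$, and it equals $\Delta$ for $\sigma=\widehat s$ by \eqref{eq:support}.
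\end{proof}

\section{Goal-oriented reduced spaces for parameter-dependent equations}\label{sec:spaces}

We return to \eqref{eq:problem}. In this section, the norms and the reduced spaces do not depend on $\xi$. We assume that \eqref{eq:alphabeta} and \eqref{eq:prior} hold for all $\xi\in\Xi$, with operators $P(\xi)$ and common constants $\alpha,\beta,\eta$, and that
\[
\omega_0=\sup_{\xi\in\Xi}\|u(\xi)\|\,\|Q(\xi)\|<\infty .
\]
A \emph{snapshot pair} is a pair $(u(\xi),Q(\xi)z)$ with $\xi\in\Xi$ and $\|z\|=1$. It costs one primal solve and one dual solve. For given spaces we write
\[
\Delta(\xi,z)=\rho(\xi)\rho^L(\xi,z),\qquad D(V_r,T_p)=\sup_{\xi\in\Xi,\ \|z\|=1}\Delta(\xi,z).
\]
Then $\|s(\xi)-\widehat s(\xi)\|\le D(V_r,T_p)$ on $\Xi$. By \eqref{eq:rho}, $D$ does not increase when the spaces are enlarged. Proposition \ref{prop:bound} gives
\begin{equation}\label{eq:upper}
\Delta(\xi,z)\le\eta\beta^2\dist(u(\xi),V_r)\dist(Q(\xi)z,T_p).
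\end{equation}

\subsection{The joint width}

The joint width \eqref{eq:omega} satisfies $\omega_{m+m'}\le d_m(\mathcal M)\,d_{m'}(\mathcal M^*)$, where $\mathcal M$ and $\mathcal M^*$ are the sets of first and second components of the snapshot pairs. It limits both the bound \eqref{eq:ZBN} and the certified methods of the type considered above.

\begin{proposition}\label{prop:barrier}
Let $r+p\le k$. Then
\[
\sup_{\xi\in\Xi}\delta^L_{T_p}(\xi)\dist(u(\xi),V_r)\ge\alpha\omega_k .
\]
If moreover $\|A(\xi)^{-1}-P(\xi)\|\le\theta\eta$ on $\Xi$ with $0\le\theta<1$, then every map $\sigma:\Xi\to Z$ satisfies
\[
\sup_{\xi\in\Xi}\ \sup_{A'\in\mathcal A(\xi)}\|L(\xi)(A')^{-1}b(\xi)-\sigma(\xi)\|\ge(1-\theta^2)\,\eta\alpha^2\omega_k ,
\]
where $\mathcal A(\xi)$ is the class \eqref{eq:class} at the parameter value $\xi$.
\end{proposition}

\begin{proof}
We have $\dist(L^*z,A^*T_p)\ge\alpha\dist(Qz,T_p)$, which gives the first inequality. Together with $\dist(b,AV_r)\ge\alpha\dist(u,V_r)$, Theorem \ref{th:optimal} and \eqref{eq:lower}, it gives the second.
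\end{proof}

\subsection{Greedy construction with exchange}

Let $S=\{(u_i,q_i)\}_{i=1}^j$ be a family of snapshot pairs. We call it \emph{independent} if the $u_i$ are linearly independent and the $q_i$ are linearly independent. In this case we set
\[
h_i=\dist(u_i,\spn\{u_l:l\ne i\}),\qquad h_i'=\dist(q_i,\spn\{q_l:l\ne i\}).
\]
The numbers $h_i^{-2}$ and $(h_i')^{-2}$ are the diagonal entries of the inverses of the two Gram matrices, so they require no further solve.

Algorithm \ref{alg} adds one pair at each iteration, as does the simultaneous construction with partial dual enrichment of \cite{ZBN}. When the number of pairs exceeds a prescribed value $n$, it removes one. Such exchange steps are classical for a single matrix \cite{GE}. Here the criterion is the product of two volumes.

\begin{algorithm}[ht]
\caption{Simultaneous construction with exchange}\label{alg}
\begin{algorithmic}[1]
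\REQUIRE Maximal dimension $n\in\{1,2,\dots,\infty\}$, $\gamma\in(0,1]$, number of iterations $N$
\STATE Set $S=\emptyset$ and $V^{(0)}=\{0\}$, $T^{(0)}=\{0\}$
\FOR{$t=1$ to $N$}
\STATE With the spaces $V^{(t-1)},T^{(t-1)}$, choose $\xi_t\in\Xi$ and a unit vector $z_t$ such that
\[\Delta_t:=\Delta(\xi_t,z_t)\ge\gamma\,D(V^{(t-1)},T^{(t-1)})\]
\STATE If $\Delta_t=0$, stop and return $V^{(t-1)},T^{(t-1)}$
\STATE Add the pair $(u(\xi_t),Q(\xi_t)z_t)$ to $S$
\STATE If $\#S=n+1$, remove from $S$ a pair that minimizes $h_ih_i'$
\STATE Let $V^{(t)}$ and $T^{(t)}$ be the spans of the first and second components of $S$
\ENDFOR
\STATE Return $V^{(t-1)},T^{(t-1)}$ for an index $t$ that minimizes $\Delta_t$
\end{algorithmic}
\end{algorithm}

The choice in line 3 exists for every $\gamma<1$. If $\Xi$ is finite and $\dim Z<\infty$, one can take $\gamma=1$, and $z_t$ is then a dominant eigenvector of the operator $LL^*-HG^+H^*$ of \eqref{eq:matrix}.

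\subsection{Convergence analysis}

For $j\ge1$, we define
\[
\overline\omega_j=\min_{0\le k<j}\frac{j}{j-k}\,\omega_k .
\]

\begin{theorem}\label{th:greedy}
Under the assumptions of this section, the spaces $V_r,T_p$ returned by Algorithm \ref{alg} have dimension at most $\min\{n,N\}$ and satisfy
\begin{equation}\label{eq:gm}
\sup_{\xi\in\Xi}\|s(\xi)-\widehat s(\xi)\|\le D(V_r,T_p)\le\frac{\eta\beta^2}{\gamma}\Big(\prod_{t=1}^N\overline\omega_{\min\{t,n+1\}}\Big)^{1/N}.
\end{equation}
In particular, let $k\ge1$ and $n=2k$. Then
\begin{equation}\label{eq:direct}
D(V_r,T_p)\le4\gamma^{-1}\eta\beta^2\,\omega_k
\end{equation}
if $\omega_k>0$ and $N\ge2k\max\{1,\log_2(\omega_0/\omega_k)\}$, or if $\omega_k=0$ and $N\ge2k+1$.
\end{theorem}

The difficulty is that a small joint width does not make either family of snapshots easy to approximate: the small factor may be the primal one for some pairs and the dual one for others. We therefore need an index at which both families are controlled. The next lemma provides it.

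\begin{lemma}\label{lem:key}
Let $\{(u_i,q_i)\}_{i=1}^j$ be independent, and let $F\subset V$ and $F'\subset W$ be finite-dimensional. Then
\begin{equation}\label{eq:key}
\sum_{i=1}^j\frac{\dist(u_i,F)\dist(q_i,F')}{h_ih_i'}\ge j-\dim F-\dim F' .
\end{equation}
In particular, $\min_ih_ih_i'\le\overline\omega_j$.
\end{lemma}

\begin{proof}
Let $x_i=\dist(u_i,F)/h_i$ and $x_i'=\dist(q_i,F')/h_i'$. Let $\mathcal I=\{i:x_i<1\}$ and $X=\spn\{u_i:i\in\mathcal I\}$, and let $(u^i)_{i\in\mathcal I}$ be the basis of $X$ biorthogonal to $(u_i)_{i\in\mathcal I}$. Then
\[
\|u^i\|^{-1}=\dist(u_i,\spn\{u_l:l\in\mathcal I,\ l\ne i\})\ge h_i .
\]
The space $X_0=X\cap F^\perp$ has dimension at least $\#\mathcal I-\dim F$, and $\|\Pi_{X_0}u_i\|\le\dist(u_i,F)$. Computing the trace of $\Pi_{X_0}$ on $X$, we obtain
\[
\#\mathcal I-\dim F\le\dim X_0=\sum_{i\in\mathcal I}\langle\Pi_{X_0}u_i,u^i\rangle\le\sum_{i\in\mathcal I}x_i .
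\]
This means that $\sum_{i=1}^j(1-x_i)_+\le\dim F$. In the same way, $\sum_{i=1}^j(1-x_i')_+\le\dim F'$. For nonnegative $x,x'$ we have
\[
xx'\ge\min\{x,1\}\min\{x',1\}\ge1-(1-x)_+-(1-x')_+ ,
\]
and summing over $i$ gives \eqref{eq:key}.

If $\dim F+\dim F'\le k<j$, then \eqref{eq:key} implies
\[
(j-k)\min_ih_ih_i'\le j\max_i\dist(u_i,F)\dist(q_i,F').
\]
We bound the maximum by the supremum over all snapshot pairs, and minimize over $F$, $F'$ and $k$.
\end{proof}

\begin{remark}[The case of one family]
With the $q_i$ orthonormal and $F'=\{0\}$, inequality \eqref{eq:key} gives the factor $j/(j-k)$ of \cite[Theorem 2.1]{NU}, whose case $j=k+1$ goes back to \cite[Theorem 4.1]{B11}. Lemma \ref{lem:key} shows that the same factor holds for a product of two distances, with $k$ the sum of the two dimensions.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:greedy}]
If the algorithm stops in line 4, then $D=0$ and there is nothing to prove. Otherwise, \eqref{eq:upper} gives
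\begin{equation}\label{eq:gt}
0<\Delta_t\le\eta\beta^2g_t,\qquad g_t:=\dist(u(\xi_t),V^{(t-1)})\dist(Q(\xi_t)z_t,T^{(t-1)}),
\end{equation}
for $1\le t\le N$. Hence $S$ remains independent.

For an independent family $S$, let $\vol(S)$ be the square root of the product of its two Gram determinants, with $\vol(\emptyset)=1$. Removing the pair $i$ divides $\vol(S)$ by $h_ih_i'$. By Lemma \ref{lem:key} and induction on $\#S$,
\begin{equation}\label{eq:vol}
\vol(S)\le\prod_{j=1}^{\#S}\overline\omega_j .
\end{equation}
At iteration $t$, line 5 multiplies the volume by $g_t$. If $t>n$, line 6 then divides it by $\min_ih_ih_i'$, which is at most $\overline\omega_{n+1}$ by Lemma \ref{lem:key}. The final family has $\min\{n,N\}$ pairs, so \eqref{eq:vol} yields
\[
\prod_{t=1}^Ng_t\le\prod_{t=1}^N\overline\omega_{\min\{t,n+1\}} .
\]
The returned spaces satisfy $D\le\gamma^{-1}\min_t\Delta_t$. We bound this minimum by the geometric mean and use \eqref{eq:gt} to obtain \eqref{eq:gm}.

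Now let $n=2k$. We have $\overline\omega_j\le\omega_0$ for all $j$, and $\overline\omega_{2k+1}\le\frac{2k+1}{k+1}\omega_k\le2\omega_k$. If $\omega_k=0$ and $N\ge2k+1$, the product in \eqref{eq:gm} vanishes. If $\omega_k>0$, the assumption on $N$ shows that it is at most
\[
\omega_0^{2k}(2\omega_k)^{N-2k}\le(2\omega_k)^N(\omega_0/\omega_k)^{2k}\le(4\omega_k)^N ,
\]
which proves \eqref{eq:direct}.
\end{proof}

For $P=0$ and $\eta=1/\alpha$, Proposition \ref{prop:barrier} shows that \eqref{eq:direct} is within a factor $4\gamma^{-1}(\beta/\alpha)^2$ of the smallest value that the uniform bound \eqref{eq:ZBN} could take with total dimension $k$ and perfect stability. Without exchange, we obtain convergence rates.

\begin{corollary}\label{cor:rates}
Let $n=\infty$ and $D_N=D(V^{(N)},T^{(N)})$, with $D_N=0$ if the algorithm has stopped. Let $C,c,\mu>0$ and $N\ge1$.
\begin{itemize}
\item[(a)] If $\omega_k\le C(k+1)^{-\mu}$ for all $k$, then $D_N\le2(2e)^\mu\,C\gamma^{-1}\eta\beta^2\,N^{-\mu}$.
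\item[(b)] If $\omega_k\le Ce^{-ck^\mu}$ for all $k$, then $D_N\le C\gamma^{-1}\eta\beta^2\,N\exp\big(-\frac{c(N-1)^{\mu+1}}{(\mu+1)N}\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
The spaces are nested, so $D_N$ satisfies \eqref{eq:gm}. In case (a), the choice $k=\lfloor t/2\rfloor$ gives $\overline\omega_t\le2C(t/2)^{-\mu}$, and we use $N!\ge(N/e)^N$. In case (b), we use $\overline\omega_t\le t\,\omega_{t-1}$ and $\sum_{t=1}^N(t-1)^\mu\ge(N-1)^{\mu+1}/(\mu+1)$.
\end{proof}

\begin{remark}[Other estimates]
The proofs use only that the error estimate is certified, satisfies \eqref{eq:upper} and, for Corollary \ref{cor:rates}, does not increase under enrichment. These properties hold with $\eta=1/\alpha$ for the primal-dual estimate of \cite{ZBN}, when both the primal and the dual approximations minimize their residuals. Corollary \ref{cor:rates} thus proves rates for \cite[Algorithm 1]{ZBN} with partial dual enrichment in that setting. Geometric means of greedy errors also underlie the one-set analyses of \cite{DPW13,WSH}.
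\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Comparison of the projection methods}

Let $A$ be the rotation of $\mathbb R^2$ by an angle $\phi\in(0,\pi/2)$. Take $u=e_2$, $Lv=\langle v,e_1\rangle$ and $V_r=T_p=\spn\{e_1\}$, so that $s=0$. The saddle point method gives $\widetilde s=-\tan\phi$. Since $\delta^L_{T_p}=\delta_{V_r,T_p}=\sin\phi$, the bound \eqref{eq:ZBN} is attained, and it is unbounded as $\phi\to\pi/2$. The minimal residual primal-dual method gives $-\sin\phi\cos\phi$, with the error estimate $\sin\phi$.

With $P=0$ and $\eta=1$, we have $\nu=0$ and $|(v,y)|_a=\|v+A^*y\|$. As $V_r+A^*T_p=\mathbb R^2$, we get $\widehat s=s$ and $\Delta=0$. The gain over both methods is therefore not limited to a constant factor.

\subsection{Comparison with separate greedy algorithms}

In the remaining examples, $V=W$, $A(\xi)=I$, $Z=\mathbb R$, $P=0$ and $\eta=2$. A problem is specified by vectors $u(\xi)=b(\xi)$ and $q(\xi)$, with $L(\xi)=\langle q(\xi),\cdot\rangle$. Proposition \ref{prop:bound} with $\theta=1/2$ gives
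\begin{equation}\label{eq:two}
\tfrac32\dist(u(\xi),V_r)\dist(q(\xi),T_p)\le\Delta(\xi,\pm1)\le2\dist(u(\xi),V_r)\dist(q(\xi),T_p).
\end{equation}

Let $(e_i)_{i\ge1}$ and $(f_j)_{j\ge1}$ together form an orthonormal family, and let $(u(\xi),q(\xi))$ range over all pairs $(e_i/i,\,2^{-j}f_j)$ and $(2^{-j}f_j,\,e_i/i)$. Taking $F=F'=\spn\{f_1,\dots,f_{\lfloor k/2\rfloor}\}$ shows that $\omega_k\le2^{-k/2}$. By Corollary \ref{cor:rates}, Algorithm \ref{alg} with $n=\infty$ converges exponentially.

On the other hand, the primal and dual sets both contain $2N$ orthogonal vectors of norm at least $1/(2N)$. The squared distances of these vectors to any $N$-dimensional space have mean at least $1/(8N^2)$, so the product of the two $N$-widths is at least $1/(8N^2)$. Moreover, $N$ steps of the standard greedy algorithm on either set select only vectors of norm at least $1/N$. They miss $e_{N+1}/(N+1)$ and a vector $2^{-j}f_j$ of norm at least $1/(2N)$. For the resulting spaces, \eqref{eq:two} gives
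\[
D\ge\frac{3}{4N(N+1)} .
\]
By Theorem \ref{th:optimal}, no estimate based on these spaces and on \eqref{eq:prior} has a smaller guaranteed bound.

\subsection{The role of the exchange step}

For a single set, the greedy error after $k$ steps is at most a constant times $2^kd_k$ \cite{B11}. No comparison of this kind holds for the joint width, even after a number of steps proportional to $k$.

\begin{proposition}\label{prop:quadratic}
For all $m\ge1$, $C>0$ and $\gamma\in(0,1]$, there is a problem of the above form, with $\Xi$ finite and $\omega_{2m}\le1$, for which every run of Algorithm \ref{alg} with $n=\infty$ satisfies
\[
D(V^{(t)},T^{(t)})\ge C\qquad\text{for all }t<m(m+1)/2 .
\]
\end{proposition}

\begin{proof}
Let $\Xi=\{(i,j):i,j\ge1,\ i+j\le m+1\}$, which has $m(m+1)/2$ elements. We call $i+j$ the level of $(i,j)$. For $2\le\ell\le m+1$, let
\[
\tau_\ell=(m+2)^\ell,\qquad \sigma_\ell=\tau_\ell+\dots+\tau_{m+1},
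\]
and let $\sigma_{m+2}=0$. Since $\tau_2+\dots+\tau_{\ell-1}<\tau_\ell/(m+1)$ and all these numbers are integers,
\begin{equation}\label{eq:gap}
(\ell-1)(\tau_2+\dots+\tau_\ell)\le\ell\tau_\ell-1 .
\end{equation}
Take orthonormal vectors $e_1,\dots,e_m$ and $f_{ij}$, $(i,j)\in\Xi$. For $R>(m+1)\max\{C,3/\gamma\}$, define
\[
u(i,j)=R^{\,i\sigma_{i+j}}e_i+f_{ij},\qquad q(i,j)=R^{\,j\sigma_{i+j}}e_j+f_{ij}.
\]
The choice $F=F'=\spn\{e_1,\dots,e_m\}$ gives $\omega_{2m}\le1$.

We show by induction that the parameters are selected in nonincreasing order of level. Suppose that after $t$ iterations the selected parameters are all those of level greater than $\ell$, together with a proper subset of those of level $\ell$. If $(i,j)$ has not been selected, a least-squares computation gives
\[
\dist(u(i,j),V^{(t)})^2=1+\frac{R^{2i\sigma_{i+j}}}{M_i},\qquad M_i=1+\sum_{j':\,(i,j')\text{ selected}}R^{2i\sigma_{i+j'}} .
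\]
We have $M_i\ge R^{2i\sigma_{\ell+1}}$, since $(i,\ell+1-i)$ has been selected if $\ell\le m$, and $\sigma_{\ell+1}=0$ otherwise. If $i+j=\ell$, no selected parameter of level $\ell$ has first index $i$, so that $M_i\le(m+1)R^{2i\sigma_{\ell+1}}$. The same statements hold for $q(i,j)$, with the roles of the two indices exchanged.

By \eqref{eq:two}, each unselected parameter of level $\ell$ therefore has
\[
\Delta\ge\frac{3}{2(m+1)}R^{\ell\tau_\ell}\ge C .
\]
By \eqref{eq:two} and \eqref{eq:gap}, each parameter of level $\ell'<\ell$ has
\[
\Delta\le4R^{\ell'(\tau_{\ell'}+\dots+\tau_\ell)}\le4R^{\ell\tau_\ell-1},
\]
and each selected parameter has $\Delta=0$. Since $R>3(m+1)/\gamma$, line 3 must choose an unselected parameter of level $\ell$. This completes the induction and shows that $D\ge C$ until $\Xi$ is exhausted.
\end{proof}

For the same problem, Algorithm \ref{alg} with $n=4m$ and $N$ as in Theorem \ref{th:greedy} returns spaces of dimension at most $4m$ with $D\le8/\gamma$.

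\section{Conclusion}

Given the action of an operator and of its adjoint on two reduced spaces, and a norm bound on its inverse, the best certified estimate of a vector-valued variable of interest is obtained from one symmetric reduced system. This estimate needs no discrete inf-sup condition and leads to a strengthening of \eqref{eq:ZBN}. For uniformly well-posed families, a greedy algorithm with exchange attains the joint width $\omega_k$, up to a constant, with two spaces of dimension at most $2k$. The exchange step cannot be omitted from this statement.

The optimality in Theorem \ref{th:optimal} is relative to the class \eqref{eq:class}, and further structural information on the operator may allow smaller bounds. The constant in \eqref{eq:direct} depends on the conditioning of the family, and our count of solves does not include the search over $\Xi$. We do not know whether the logarithmic factor in the number of solves can be removed.

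\end{document}
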